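# Noise-Constrained Diffusion Models Switch Instead of Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be fine-tuned without forgetting by constraining it to stay near the pretrained model. When the constraint is evaluated on samples from the pretrained model, the optimum is known to generate a mixture of the old and new distributions. To save the cost of sampling, the constraint has been evaluated on pure Gaussian noise instead. We ask what the resulting model generates, and answer for arbitrary old and new distributions on $[-1,1]^d$ as $d\to\infty$. In general it is not a mixture. The model follows the pretrained sampler and, at a noise level determined by the image being produced, switches irreversibly to the sampler for the new data. We identify which images survive and which are erased. For a finite fine-tuning set, an erased image is replaced by a nearest training image. For bounded dual variable $\lambda$ and one new binary image with overlap $\rho$ with the old data, the weight of the new image is $(1+\lambda)^{-(1-2\rho)_+}$ rather than $(1+\lambda)^{-1}$. On images with a large common background, forgetting is total even under approximate training.

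## 1 Introduction

Pretrained diffusion models are often adapted to small datasets, and they then tend to lose the ability to generate the original data. Khalafi, Ding, and Ribeiro [1] treat this as a constrained problem: fit the new distribution $q$, subject to a bound on the KL divergence from the pretrained model $p$. They prove that the optimal model generates $(q+\lambda p)/(1+\lambda)$, where $\lambda$ is the optimal dual variable.

Their constraint compares two denoisers on latents drawn from the pretrained model, which are expensive to produce. Their implementation therefore draws the latents as Gaussian noise [1, Appendix C]. We call the result a *noise-constrained* model. It is attractive because it needs neither old data nor generated samples. However, the mixture theorem does not cover it. Which distribution does it generate?

The optimal denoiser is easy to write down. The difficulty is that it need not be the denoiser of any data distribution, so its output cannot be read off from a forward process. We analyze the backward process directly and make three contributions.

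- (i) For arbitrary $p$ and $q$ on the cube, we show that the noise-constrained model acts as an editor of the pretrained model. Write $\lambda=e^{\ell d}$. Outside a small set of exponents $\ell$, an old sample $x$ is left untouched if an explicit height $\Phi(x)$ is below $\ell$. Otherwise its trajectory is handed to the new model at an explicit noise level. We also prove retention and erasure statements that hold for every $\lambda$.
- (ii) We evaluate this law. For finite fine-tuning sets it is a nearest-neighbor rule. For bounded $\lambda$ we find an exact power law for the weight of a new image. For binary images and subexponential $\lambda$, the threshold for forgetting is agreement on three quarters of the pixels.
- (iii) We show that forgetting does not require exact optimization. On data with a large common background, it occurs for every polynomially bounded dual variable once the Lagrangian is minimized to a sufficiently small inverse-polynomial error.

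**Related work.** The closest work is [1]. Mixture optima also arise in the analyses of replay in [4, 5], where the old distribution enters the training loss. Later work on constrained diffusion treats unlearning [6] and constraints imposed at inference time [7]. Masip et al. [2] tested distillation on Gaussian noise for continual learning of diffusion models before [1]. The evidence for noise inputs in [1, 2] is experimental. To our knowledge, the distribution generated under such a constraint has not been characterized, even for two point masses.

Combining scores can produce unintended distributions, as is known for guidance on simple mixtures [8, 9]. Weights that depend on a likelihood ratio appear in dynamic negative guidance [10]. Our weight comes from training, and our main theorem assumes no mixture structure. The operation that emerges, adding noise to an image and denoising it with another model, is SDEdit [3].

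We borrow the stochastic localization parametrization from [11] and the Girsanov comparison of samplers from [12]. Abrupt commitment during sampling is studied in [13, 14]. The reduction to a scalar diffusion in the proof of Theorem 3 follows the idea of [9, 13].

## 2 Preliminaries

We describe the diffusion processes in Section 2.1 and the fine-tuning problem in Section 2.2.

### 2.1 Forward and backward processes

We index time by the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)\in[0,H]$, where the final ratio $H$ is fixed. Multiplying the usual latent $\sqrt{\bar\alpha}\,x+\sqrt{1-\bar\alpha}\,\epsilon$ by $\sqrt{t(1+t)}$ gives $tx+\sqrt t\,\epsilon$.

For a data distribution $\mu$, let $\mu_t$ be the law of $tX+W_t$, where $X\sim\mu$ and $W$ is an independent Brownian motion. The density of $\mu_t$ with respect to $\mathcal N(0,tI)$ and the denoiser of $\mu$ are
$$
Z_\mu(t,y):=\int e^{\langle y,x\rangle-t\|x\|^2/2}\,\mu(dx),\qquad m_\mu:=\nabla_y\log Z_\mu .
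$$

Let $K:=[-1,1]^d$. For a progressively measurable $K$-valued drift $m$, let $P^m$ be the law on $C([0,H];\mathbb R^d)$ of the backward process
$$
dY_t=m\,dt+dB_t,\qquad Y_0=0 .
$$
This law exists and is unique by Girsanov's theorem [15]. The generated image is $Y_H/H$. We write $\mathcal F_t$ for the filtration of the path.

We use one standard filtering fact [11, 16]. If $\mu$ is supported on $K$, then $Y_t=tX+W_t$ has law $P^{m_\mu}$, and $m_\mu(t,Y_t)=\mathbb E[X\mid\mathcal F_t]$.

**Assumption 1 (Bounded pixels).** The pretrained distribution $p$ and the new distribution $q$ are supported on $K$.

Assumption 1 is in force throughout. We write $P:=P^{m_p}$ and $Q:=P^{m_q}$.

### 2.2 Constrained fine-tuning

Let $\gamma:=\mathcal N(0,I)$. A standard Gaussian latent has law $\mathcal N(0,t(1+t)I)=\gamma_t$ after rescaling. Moreover,
$$
\log Z_\gamma=\frac{\|y\|^2}{2(1+t)}-\frac d2\log(1+t),\qquad m_\gamma=\frac{y}{1+t}.
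$$

Let $\omega$ be a positive probability density on $(0,H]$. It absorbs the choice among score, noise, and data prediction. The continuous-time, unparametrized form of the problem implemented in [1] is
$$
\begin{array}{rl}
\underset{m}{\text{minimize}} & \displaystyle\int_0^H\omega(t)\,\mathbb E_{q_t}\|m-m_q\|^2\,dt\\[2mm]
\text{subject to} & \displaystyle\int_0^H\omega(t)\,\mathbb E_{\gamma_t}\|m-m_p\|^2\,dt\;\le\; b .
\end{array}\tag{N-LOSS}
$$
The problem analyzed in [1] has $p_t$ in place of $\gamma_t$.

## 3 Noise-constrained diffusion models

We solve Problem (N-LOSS) in Section 3.1, characterize the generated distribution in Section 3.2, and specialize to finite datasets in Section 3.3.

### 3.1 Optimal denoiser

Let $\mathcal L(m,\lambda)$ be the Lagrangian of Problem (N-LOSS), and let $L:=\log(Z_q/Z_\gamma)$.

**Lemma 1 (Optimal denoiser).** *For each $\lambda\ge0$, the minimizer of $\mathcal L(\cdot,\lambda)$ is, up to null sets,*
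$$
m_\lambda=\pi\,m_q+(1-\pi)\,m_p,\qquad \pi:=\frac{e^{L}}{e^{L}+\lambda}.
$$
*For each $b>0$, Problem (N-LOSS) is solved by $m_{\lambda^\star}$ for some $\lambda^\star\in[0,d/b]$.*

See Appendix B.1 for proof. Under the exact constraint, the gate $\pi$ would compare the new data with the old data. Here it compares the new data with noise, and it does not depend on $p$.

Write $P_\lambda:=P^{m_\lambda}$ and $L_t:=L(t,Y_t)$. Define the *capture time*
$$
\sigma:=H\wedge\inf\{t: L_t\ge\log(\lambda d^2)\}.
$$
Let $\tilde P_\lambda$ be the law with drift $m_\lambda$ before $\sigma$ and $m_q$ afterwards. By the filtering fact, under $\tilde P_\lambda$ we can write
$$
Y_t=Y_\sigma+(t-\sigma)X'+W'_{t-\sigma}\qquad(t\ge\sigma).
$$
Here $W'$ is a fresh Brownian motion. The *target* $X'$ is drawn from the posterior proportional to $e^{\langle Y_\sigma,x\rangle-\sigma\|x\|^2/2}q(dx)$.

**Lemma 2 (Irreversibility).** *For every $\lambda\ge0$, $\ \mathrm{TV}(P_\lambda,\tilde P_\lambda)\le 1/d+\sqrt{H/d}$.*

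See Appendix B.2 for proof. It remains to find which trajectories are captured, and when.

### 3.2 The generated distribution

For $x\in K$, define its *profile*, *height*, and *switching time* by
$$
F_x(t):=\tfrac1d\,\mathbb E\,L(t,tx+W_t),\qquad \Phi(x):=\max_{t\le H}F_x(t),\qquad \tau_x(\ell):=\inf\{t\le H:F_x(t)\ge\ell\}.
$$
These quantities do not depend on $p$. The profile measures how much better the new data explain a noisy copy of $x$ than noise does:
$$
d\,F_x(t)=D_{\rm KL}\big(\mathcal N(tx,tI)\,\|\,\gamma_t\big)-D_{\rm KL}\big(\mathcal N(tx,tI)\,\|\,q_t\big).
$$
From now on, $X\sim p$, and $\hat Y_t:=tX+W_t$ is the pretrained trajectory that leads to $X$.

**Theorem 1 (Switching law).** *Let $\varepsilon>0$ and $d\ge d_0(\varepsilon,H)$. For all $p$ and $q$ there is a set $\mathcal E\subset(0,\infty)$ of Lebesgue measure at most $\varepsilon$ with the following property. If $\lambda=e^{\ell d}$ with $\ell\in(0,\infty)\setminus\mathcal E$, then $Y\sim P_\lambda$ can be coupled with $(X,\hat Y)$ so that, with probability at least $1-\varepsilon$:*

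- *(i) if $\Phi(X)<\ell$, then $\sigma=H$ and $Y=\hat Y$ on $[0,H]$;*
- *(ii) if $\Phi(X)\ge\ell$ and $\tau=\tau_X(\ell)$, then $Y=\hat Y$ on $[0,\tau-\varepsilon]$, and*
$$
\sigma<H,\qquad|\sigma-\tau|\le\varepsilon,\qquad\|Y_\sigma-\hat Y_\tau\|\le\varepsilon\sqrt d .
$$

See Appendix B.3 for proof. Together with Lemma 2, Theorem 1 describes the model, up to the stated errors, as the following procedure. Draw an image $X$ from the pretrained model. If $\Phi(X)<\ell$, keep it. Otherwise add noise to level $\tau_X(\ell)$ and denoise with the new model.

The main obstacle is that, while the gate is partly open, the sampler follows neither model. The arbitrary drift $m_p$ could conceivably hold it in that state. We exclude this by using the tails of the Gaussian noise. A positive fraction of the coordinates of $m_\gamma$ lie far outside $[-1,1]$, whereas $m_q$ stays in $K$. Hence $L_t$ has quadratic variation of order $d$ per unit time, whatever $m_p$ does, and the gate cannot stay partly open for long (Lemma 5).

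The next result needs no exceptional set and includes subexponential dual variables.

**Theorem 2 (Retention and erasure).** *Let $\varepsilon>0$, $\lambda\ge0$, and $\ell:=(\log\lambda)_+/d$. Set*
$$
\mathcal R:=\{x:\Phi(x)\le\ell-\varepsilon\},\qquad
\mathcal S:=\{x:\Phi(x)\ge\ell+\varepsilon,\ F_x(H)\le\ell-\varepsilon\}.
$$
*The following hold as $d\to\infty$, uniformly in $p$, $q$, and $\lambda$.*

- *(i) For every path event $E$, $\ P_\lambda(E)\ge\Pr(\hat Y\in E,\ X\in\mathcal R)-o(1)$.*
- *(ii) There is a set $G\subset\mathbb R^d$, not depending on $p$, such that*
$$
\inf_{x\in\mathcal S}\Pr(Hx+W_H\in G)\ge1-o(1)\qquad\text{and}\qquad P_\lambda(Y_H\in G)=o(1).
$$

Theorem 2 states that images in $\mathcal R$ keep their full pretrained probability, while images in $\mathcal S$ are no longer generated. The condition on $F_x(H)$ excludes images that still look like new data at the final noise level.

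**Corollary 1 (Distance from all mixtures).** *In Theorem 2, suppose that $F_x(H)\le-\varepsilon$ for $p$-almost every $x$. Then the law $\nu$ of $Y_H$ under $P_\lambda$ satisfies*
$$
\min_{\theta\in[0,1]}\mathrm{TV}\big(\nu,\ \theta q_H+(1-\theta)p_H\big)\;\ge\;p(\mathcal R)\,p(\mathcal S)-o(1).
$$

Both proofs are in Appendix B.4.

### 3.3 Example: finite fine-tuning sets

**Corollary 2 (Nearest-neighbor rule).** *Let $q$ be uniform on $a_1,\dots,a_n\in K$ with $\log n=o(d)$. Put $r(x):=\|x\|^2/d$ and $D(x):=\min_i\|x-a_i\|^2/d$. Then, uniformly in $x$ and $t$,*
$$
F_x(t)=\frac12\Big[\log(1+t)-(1-r(x))\frac{t}{1+t}-D(x)\,t\Big]+o(1).\tag{1}
$$
*Moreover, for large $d$, Theorem 1 holds for $Y\sim\tilde P_\lambda$ with the additional conclusion $\|X-X'\|^2\le(D(X)+\varepsilon)d$ in case (ii).*

See Appendix B.5 for proof. A captured image is thus replaced by an approximately nearest training image.

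For images in $\{\pm1\}^d$, we have $r=1$, and $D$ is four times the fraction of pixels on which $x$ differs from its nearest training image. Fix $D$ with $\log(1+H)/H<D<1$. Then (1) gives a negative limit for $F_x(H)$, and
$$
\Phi(x)=\tfrac12(D-1-\log D)+o(1).
$$
By Theorem 2, this is the sharp exponent of the dual variable needed to retain $x$. For instance, if $H\ge5$ and $x$ differs from the training set on 10% of its pixels, retention needs $\lambda\approx e^{0.158\,d}$. By Lemma 1, the threshold $b$ must then be exponentially small.

## 4 Mixture weights and approximate training

We compute the weight of the new data for bounded $\lambda$ in Section 4.1, and allow training error in Section 4.2.

### 4.1 Exact weight for a bounded dual variable

For bounded $\lambda$, the gate is partly open from the start, and the outcome remains random in the limit.

**Theorem 3 (Power law).** *Fix $\lambda>0$ and $\rho\in[-1,1)$. For each $d$, let $q=\delta_a$ with $a\in\{\pm1\}^d$. Let $p$ be any distribution on $\{\pm1\}^d$ such that $\langle X,a\rangle/d\to\rho$ in probability. Under $P_\lambda$, the overlap $\langle Y_H/H,a\rangle/d$ converges in law to $\theta\delta_1+(1-\theta)\delta_\rho$, where*
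$$
\theta=(1+\lambda)^{-(1-2\rho)_+}.
$$

See Appendix B.6 for proof. The exact constraint gives $\theta=(1+\lambda)^{-1}$. Theorem 3 states that noise reproduces this weight precisely when the old data are asymptotically orthogonal to the new image. Positive overlap weakens the constraint.

At $\rho\ge1/2$, which means agreement on at least three quarters of the pixels, the old data vanish for every fixed $\lambda$. Since $D=2-2\rho$, the theorem also shows that the threshold $D=1$ of Section 3.3 is sharp.

### 4.2 Forgetting under approximate dual training

An exact minimizer is prescribed even where both training distributions have exponentially small mass. One may therefore suspect that forgetting is an artifact of exact minimization. We show that it persists under the following assumption.

**Assumption 2 (Common background).** Let $\bar a$ be the mean of $q$. There is $\varepsilon\in(0,\frac12]$ such that $\langle x,\bar a\rangle\ge(\frac12+\varepsilon)d$ for all $x$ in the supports of $p$ and $q$.

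Assumption 2 holds, for example, if a fixed set of $(\frac34+\frac\varepsilon2)d$ pixels equals $-1$ in every image. The other pixels may have any distribution.

**Theorem 4 (Forgetting by approximate minimizers).** *Let Assumption 2 hold and let $\omega\ge\omega_0>0$. There are $c,C>0$, depending only on $\varepsilon$ and $H$, with the following property. Suppose that $0\le\lambda\le e^{cd}$ and that $m$ is a $K$-valued denoiser with $\mathcal L(m,\lambda)\le\mathcal L(m_\lambda,\lambda)+\varepsilon_{\rm approx}^2$. Then, for every path event $E$,*
$$
P^m(E)\;\le\;\big(d(1+\lambda)\big)^{64/\varepsilon^2}\Big(\sqrt{Q(E)}+\varepsilon_{\rm approx}\sqrt{d/\omega_0}\Big)+\frac{C}{\sqrt d}.
$$

See Appendix B.7 for proof. The constraint value of a $K$-valued denoiser is at most $4d$. Hence polynomially many dual ascent steps of polynomial size, started at zero, keep $\lambda$ polynomial in $d$.

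For such $\lambda$, Theorem 4 states that a sufficiently accurate model does not generate anything that is exponentially rare under the new data alone. This includes every old class separated from the new data by a hyperplane with margin of order $\sqrt d$.

## 5 Conclusion

We have characterized the distribution generated when a fine-tuning constraint is evaluated on Gaussian noise. The mixture is replaced by a switching law that erases the old images resembling the new data.

Theorems 1–3 concern exact minimizers in continuous time, with $H$ fixed and $d\to\infty$, and they give no useful rate in $d$. The polynomial in Theorem 4 has high degree. Our results therefore do not contradict the retention observed with finitely trained networks in [1, 2]. They show that, in the regimes above, the optimization problem alone does not account for such retention.

Three directions remain open: (i) obtain rates at practical dimensions; (ii) determine how a network architecture changes the gate; (iii) design input distributions that are as cheap as noise and protect nearby images.

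---

# Supplementary Materials

## A Details on the backward process

Write $g:=m_q-m_\gamma$ and $\Delta:=m_q-m_p$, so that $\|\Delta\|^2\le4d$. For $\lambda>0$, put $u_t:=L_t-\log\lambda$. Then $\pi_t=\operatorname{sig}(u_t)$, where $\operatorname{sig}(u):=e^u/(1+e^u)$.

Each $Z_\mu$ solves the backward heat equation. By Itô's formula,
$$
d\log Z_\mu(t,Y_t)=\langle m_\mu,dY_t\rangle-\tfrac12\|m_\mu\|^2dt.
$$
Subtracting the cases $\mu=q$ and $\mu=\gamma$ gives, under $P^m$,
$$
dL_t=\Big(\tfrac12\|g\|^2+\langle m-m_q,g\rangle\Big)dt+\langle g,dB_t\rangle .\tag{2}
$$
Since $\|Y_t\|\le t\sqrt d+\|B_t\|$, we also have
$$
\sup_{t\le H}\|g\|\le(2+\sqrt{2H})\sqrt d\quad\text{on the event}\quad\sup_{t\le H}\|B_t\|^2\le2Hd .\tag{3}
$$
This event fails with probability exponentially small in $d$, by Doob's inequality and the chi-square moment generating function.

**Lemma 3 (Change of drift).** *Let $m,m'$ be $K$-valued drifts and let $\zeta\le H$ be a stopping time. Put $J:=\int_0^\zeta\|m-m'\|^2dt$. For every $j>0$ and $E\in\mathcal F_\zeta$:*

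- *(i) $P^m(E\cap\{J\le j\})\le e^{j/2}\sqrt{P^{m'}(E)}$;*
- *(ii) $|P^m(E)-P^{m'}(E)|\le P^{m'}(J>j)+\sqrt j/2$.*

*Proof.* On $\mathcal F_\zeta$, the density of $P^m$ with respect to $P^{m'}$ is $\Lambda=e^{M_\zeta-J/2}$, where $M$ is a martingale with $\langle M\rangle_\zeta=J$. On $\{J\le j\}$ we have $\Lambda^2\le e^je^{2M_\zeta-2J}$, and the last factor has mean one. Cauchy–Schwarz gives (i).

For (ii), let $\Lambda'$ be the density stopped at $\zeta$ or when $\langle M\rangle$ first exceeds $j$, whichever comes first. Then $\Lambda'=\Lambda$ on $\{J\le j\}$. Thus the total variation distance is
$$
\mathbb E(1-\Lambda)_+\le P^{m'}(J>j)+\mathbb E(1-\Lambda')_+ .
$$
The relative entropy associated with $\Lambda'$ is at most $j/2$. Pinsker's inequality bounds the last term by $\sqrt j/2$. ∎

**Lemma 4 (Regularity of profiles).** *For every $x\in K$, we have $F_x(0)=0$, $|F_x'|\le2$, and $F_x''(t)\ge-\frac12-\frac14t^{-3/2}$. For every $\delta>0$ there are $C,c>0$, depending only on $\delta$ and $H$, such that*
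$$
\Pr\Big(\sup_{t\le H}\big|\tfrac1dL(t,tx+W_t)-F_x(t)\big|>\delta\Big)\le Ce^{-cd}.\tag{4}
$$

*Proof.* Write $F_x=\psi-\chi$, where $\psi(t)=\frac1d\mathbb E\log Z_q(t,tx+W_t)$ and
$$
\chi(t)=\frac{t^2r+t}{2(1+t)}-\frac12\log(1+t),\qquad r=\|x\|^2/d\in[0,1].
$$
With $z=1/(1+t)$, we have $\chi'=\frac12[r(1-z^2)+z^2-z]\in[-\frac18,\frac12]$ and $\chi''=\frac12z^2-(1-r)z^3\le\frac12$. Itô's formula gives $\psi'=\frac1d\mathbb E[\langle x,m_q\rangle-\frac12\|m_q\|^2]\in[-\frac32,\frac12]$. Hence $|F_x'|\le2$.

Next, $\psi(t)=\Psi(t,\sqrt t)$, where, for $\xi\sim\gamma$,
$$
\Psi(t,s):=\frac1d\,\mathbb E\log\int e^{t(\langle x,a\rangle-\|a\|^2/2)+s\langle\xi,a\rangle}q(da).
$$
The function $\Psi$ is jointly convex, and $|\partial_s\Psi|\le\mathbb E\|\xi\|/\sqrt d\le1$. The chain rule gives $\psi''\ge-\frac14t^{-3/2}$.

For a fixed $t$, the bound (4) follows from two facts. The first is Gaussian concentration for the $\sqrt d$-Lipschitz function $\log Z_q(t,\cdot)$. The second is concentration of $\|tx+W_t\|^2$.

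By (2) and (3), outside an event of exponentially small probability, $L(t,tx+W_t)/d$ is the sum of an $O(1)$-Lipschitz function and a martingale with quadratic variation $O(1/d)$. The supremum of this martingale in absolute value exceeds $\delta/8$ with exponentially small probability. A union bound over a time grid of sufficiently small constant mesh gives (4). ∎

**Lemma 5 (Short crossing).** *As $d\to\infty$, $\ \mathbb E_{P_\lambda}\int_0^\sigma\pi_t\,dt\to0$ uniformly in $p$, $q$, and $\lambda$. Consequently, for fixed $C,c>0$, and with the same uniformity,*
$$
E\in\mathcal F_\sigma\ \text{ and }\ P(E)\le Ce^{-cd}\quad\Longrightarrow\quad P_\lambda(E)=o(1).\tag{5}
$$

*Proof.* If $\lambda=0$ then $\sigma=0$, so assume $\lambda>0$. Fix $t_0\in(0,H)$. Let $2\alpha>0$ be the probability that a scalar Brownian motion has absolute value at least $2+3H$ throughout $[t_0,H]$. By Hoeffding's inequality, at least $\alpha d$ coordinates of $B$ have this property, except with probability $e^{-2\alpha^2d}$.

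The drift is $K$-valued. So each such coordinate $i$ has $|Y_{t,i}|\ge2+2H$ on $[t_0,H]$, and hence $|g_i|\ge1$. Let $\zeta$ be the first time after $t_0$ at which $\|g\|^2<\alpha d$, capped at $H$. We have shown that $P_\lambda(\zeta<H)\le e^{-2\alpha^2d}$.

Set $k:=4/\sqrt\alpha$. On $[t_0,\zeta)$,
$$
|\langle\Delta,g\rangle|\le2\sqrt d\,\|g\|\le\tfrac k2\|g\|^2 .
$$
Let $V(u):=\int_{-\infty}^u\operatorname{sig}(v)^kdv$, so that $0\le V(u)\le\log(1+e^u)$. We have $V'(u_t)=\pi_t^k$ and $V''(u_t)=k\pi_t^k(1-\pi_t)$. Apply (2) with $m_\lambda-m_q=-(1-\pi)\Delta$. On $[t_0,\zeta)$, the drift of $V(u_t)$ is at least
$$
\pi^k\|g\|^2\Big(\frac12-\frac k2(1-\pi)\Big)+\frac k2\pi^k(1-\pi)\|g\|^2=\frac12\pi^k\|g\|^2\ge\frac{\alpha d}2\,\pi^k .
$$
Its stochastic integral term is a martingale, since $\|g\|\le2\sqrt d+\|B_t\|$. On $\{\sigma>t_0\}$ we have $u_t\le2\log d$ for $t\le\sigma$. Optional stopping gives
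$$
\mathbb E_{P_\lambda}\int_{t_0}^{H}\mathbf 1\{t<\sigma\wedge\zeta\}\,\pi_t^k\,dt\le\frac{2\log(1+d^2)}{\alpha d}.
$$
By Hölder's inequality,
$$
\mathbb E_{P_\lambda}\int_0^\sigma\pi_t\,dt\le t_0+He^{-2\alpha^2d}+H^{1-1/k}\Big(\frac{2\log(1+d^2)}{\alpha d}\Big)^{1/k}.
$$
Letting $d\to\infty$ and then $t_0\to0$ proves the first claim.

For (5), note that $J=\int_0^\sigma\|m_\lambda-m_p\|^2dt\le4d\int_0^\sigma\pi_t\,dt$. Markov's inequality gives $P_\lambda(J>cd/2)=o(1)$. Lemma 3(i) gives $P_\lambda(E\cap\{J\le cd/2\})\le\sqrt C\,e^{-cd/4}$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Since $dq_t/d\gamma_t=e^L$, completing the square at each $(t,y)$ gives
$$
\mathcal L(m,\lambda)-\mathcal L(m_\lambda,\lambda)=\int_0^H\omega(t)\int\|m-m_\lambda\|^2\,d(q_t+\lambda\gamma_t)\,dt.\tag{6}
$$
This proves the first claim.

The constraint value of $m_\lambda$ is $v(\lambda)=\int\omega\,\mathbb E_{\gamma_t}[\pi^2\|\Delta\|^2]dt$, which is continuous on $[0,\infty)$. Because $\pi^2\le e^L/(4\lambda)$ and $\mathbb E_{\gamma_t}e^L=1$, we have $v(\lambda)\le d/\lambda$.

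If $v(0)\le b$, take $\lambda^\star=0$. Otherwise choose $\lambda^\star$ with $v(\lambda^\star)=b$, which forces $\lambda^\star\le d/b$. In both cases $m_{\lambda^\star}$ is feasible, minimizes the Lagrangian, and satisfies complementary slackness. It is therefore optimal. ∎

### B.2 Proof of Lemma 2

Under $\tilde P_\lambda$, equation (2) shows that $e^{-L_t}$ is a nonnegative local martingale after $\sigma$. The maximal inequality gives
$$
\tilde P_\lambda\big(L_t>L_\sigma-\log d\ \text{ for all }t\in[\sigma,H]\big)\ge1-1/d.\tag{7}
$$
On this event, if $\sigma<H$, then $1-\pi_t\le1/d$ after $\sigma$. The squared difference of the two drifts thus integrates to at most $4H/d$. Lemma 3(ii) completes the proof. ∎

### B.3 Proof of Theorem 1

We may assume $\varepsilon\le\min(1,H)$. Set $\eta:=\varepsilon^2/(4(H+3))$.

**The exceptional set.** Call $(x,\ell)$ *regular* if either $\Phi(x)\le\ell-\eta$, or $\tau=\tau_x(\ell)$ satisfies
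$$
\tau\le H-\eta\qquad\text{and}\qquad F_x(t)\le\ell-\eta(\tau-t)\ \text{ for all }t\le\tau.\tag{8}
$$
For fixed $x$, an irregular $\ell>0$ falls into one of three cases.

- If $\Phi(x)<\ell<\Phi(x)+\eta$, then $\ell$ lies in an interval of length $\eta$.
- If $\tau\in(H-\eta,H]$, then $\ell$ lies in an interval of length at most $2\eta$, since $|F_x'|\le2$.
- Otherwise, $\tau$ belongs to the relatively open set on which $F_x(t)-\eta t$ is below its running maximum.

For the third case we use Riesz's rising-sun argument. Suppose that $\tau$ lies in a component with left endpoint $s$ and length $l$. The running maximum is constant on this component, so $F_x(s)<\ell=F_x(\tau)\le F_x(s)+\eta l$. Summing over components, these $\ell$ have measure at most $\eta H$.

The irregular $\ell$ thus have measure at most $\eta(H+3)=\varepsilon^2/4$ for each $x$. By Fubini's theorem and Markov's inequality, the set of $\ell$ with $\Pr((X,\ell)\text{ is irregular})>\varepsilon/2$ has measure at most $\varepsilon/2$. Let $\mathcal E$ be its union with $(0,\varepsilon/2)$.

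Fix $\ell\notin\mathcal E$. Every switching time is then at least $\ell/2\ge\varepsilon/4$. By Lemma 4, there is $M=M(\varepsilon)$ such that $F_x''\ge-M$ on $[\varepsilon/8,H]$ for all $x$. Set
$$
h:=\min\{\eta,\ \eta/(2M),\ (\varepsilon/15)^2\},\qquad\delta:=\eta^2h/50,
$$
and take $d$ so large that $2\log d<\delta d$.

**The coupling.** Let $\sigma_-:=H\wedge\inf\{t:L_t\ge\ell d-\log d\}$, so that $\sigma_-\le\sigma$. Before $\sigma_-$ we have $\pi\le1/d$. By Lemma 3(ii), $P$ and $P_\lambda$ differ by at most $\sqrt{H/d}$ on $\mathcal F_{\sigma_-}$. Couple the stopped paths maximally, and extend them to $(X,\hat Y)$ and $Y$ by their conditional laws.

With probability at least $1-\varepsilon/2-o(1)$, all of the following hold.

- (a) The pair $(X,\ell)$ is regular, and the paths stopped at $\sigma_-$ coincide.
- (b) $|L(t,\hat Y_t)/d-F_X(t)|\le\delta$ on $[0,H]$.
- (c) There is $x'\in K$ with $|L(t,Y_t)/d-F_{x'}(t)|\le\delta$ on $[0,\sigma]$.
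- (d) The Brownian motions $W$ and $B$ have increments of norm at most $6\sqrt{hd}$ over all intervals of length at most $2h$.

Statement (b) is (4). The event in (c) is $\mathcal F_\sigma$-measurable, since $K$ is compact and $F$ is jointly continuous. By (4), its complement has exponentially small probability under $P$. Hence (5) gives (c) under $P_\lambda$.

For (d), use a grid of mesh $2h$. On each grid interval, the displacement from the left endpoint stays below $2\sqrt{hd}$ with probability $1-o(1)$. Every increment in (d) is a signed sum of at most three such displacements.

**Case (i).** Regularity gives $\Phi(X)\le\ell-\eta$. By (b), $L(t,\hat Y_t)\le(\ell-\delta)d<\ell d-\log d$ throughout. Thus $\sigma_-=\sigma=H$ and $Y=\hat Y$.

**Case (ii).** Let $\tau_1:=\tau-2\delta/\eta$, so that $\tau_1\ge\tau-h$. By (8) and (b), $L(t,\hat Y_t)\le(\ell-\delta)d$ on $[0,\tau_1]$. Hence $\sigma\ge\sigma_->\tau_1$, and $Y=\hat Y$ on $[0,\tau_1]$.

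By (b) and (c), $|F_{x'}-F_X|\le2\delta$ on $[0,\tau_1]$. Using (8) and the Lipschitz bound, we obtain
$$
F_{x'}(\tau-h)\le\ell-\eta h+2\delta,\qquad F_{x'}(\tau)\ge\ell-2\delta-8\delta/\eta\ge\ell-10\delta/\eta.
$$
Since $[\tau-h,\tau+h]\subset[\varepsilon/8,H]$, the bound on $F_{x'}''$ gives
$$
F_{x'}(\tau+h)\ge2F_{x'}(\tau)-F_{x'}(\tau-h)-Mh^2\ge\ell+\frac{\eta h}{2}-\frac{22\delta}{\eta}\ge\ell+3\delta .
$$
If $\sigma\ge\tau+h$, then (c) would give $L_{\tau+h}\ge(\ell+2\delta)d$. This is impossible, because $L_t\le\ell d+2\log d$ on $[0,\sigma]$. Therefore $\tau-h<\sigma<\tau+h\le H$.

Finally, the paths agree at $\tau_1$, and both drifts have norm at most $\sqrt d$. By (d),
$$
\|Y_\sigma-\hat Y_\tau\|\le3h\sqrt d+12\sqrt{hd}\le\varepsilon\sqrt d .
$$
All error terms depend only on $\varepsilon$, $H$, and $d$, which completes the proof. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

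*Proof of Theorem 2.* (i) Since $\Phi\ge0$, the set $\mathcal R$ is empty unless $\ell\ge\varepsilon$. In that case use the coupling of Appendix B.3, whose construction needs no regularity. By (4), on $\{X\in\mathcal R\}$ the path $\hat Y$ has $\sigma_-=H$, except with probability $o(1)$. Hence $\Pr(X\in\mathcal R,\ Y\ne\hat Y)=o(1)$.

(ii) Let $C,c$ be the constants in (4) for $\delta=\varepsilon/3$. For a Brownian bridge $w$ from $0$ to $y$ on $[0,H]$, put
$$
\beta(y):=\Pr\Big(\max_{t\le H}L(t,w_t)\le(\ell+\varepsilon/2)d\Big).
$$
Define
$$
G:=\{y:\ L(H,y)\le(\ell-\varepsilon/2)d,\ \ \beta(y)\le e^{-cd/2}\}.
$$
Given its endpoint, the path $tx+W_t$ is such a bridge, whatever $x$ is. For $x\in\mathcal S$, (4) therefore gives $\mathbb E\,\beta(Hx+W_H)\le Ce^{-cd}$. Markov's inequality, together with (4) at time $H$, yields $\Pr(Hx+W_H\notin G)\le2Ce^{-cd/2}$.

Now consider $E:=\{\sigma=H,\ Y_H\in G\}\in\mathcal F_\sigma$. On $E$ we have $\max_tL_t\le\ell d+2\log d\le(\ell+\varepsilon/2)d$ for large $d$. Conditioning on the endpoint gives
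$$
P(E)\le\mathbb E_P[\mathbf 1_G(Y_H)\beta(Y_H)]\le e^{-cd/2}.
$$
By (5), $P_\lambda(E)=o(1)$.

If instead $\sigma<H$, then $L_\sigma=\max\{0,\log(\lambda d^2)\}\ge\ell d$. By (7) and Lemma 2, $L_H>\ell d-\log d$ on this event, except with probability $o(1)$. For large $d$ this implies $Y_H\notin G$. ∎

*Proof of Corollary 1.* Let $\nu_\theta:=\theta q_H+(1-\theta)p_H$. Testing on $G$ gives
$$
\mathrm{TV}(\nu,\nu_\theta)\ge(1-\theta)p(\mathcal S)-o(1).
$$
Let $G':=\{y:L(H,y)\le-\varepsilon d/2\}\setminus G$. Since $dq_H/d\gamma_H=e^L$, we have $q_H(G')\le e^{-\varepsilon d/2}$. Theorem 2(ii) gives $p_H(G')\le1-p(\mathcal S)+o(1)$. Both parts of Theorem 2, together with (4), give $\nu(G')\ge p(\mathcal R)-o(1)$. Hence
$$
\mathrm{TV}(\nu,\nu_\theta)\ge p(\mathcal R)-(1-\theta)(1-p(\mathcal S))-o(1).
$$
Averaging the two bounds with weights $1-p(\mathcal S)$ and $p(\mathcal S)$ eliminates $\theta$ and proves the claim. ∎

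### B.5 Proof of Corollary 2

The function $\log Z_q(t,y)$ is within $\log n$ of $\max_i(\langle y,a_i\rangle-t\|a_i\|^2/2)$. Also,
$$
\mathbb E\max_i|\langle W_t,a_i\rangle|\le\sqrt{2Hd\log(2n)}=o(d).\tag{9}
$$
In the notation of Lemma 4, this gives $\psi(t)=\frac t2(r(x)-D(x))+o(1)$. Subtracting $\chi$ proves (1).

For the second claim, assume $\varepsilon\le1$. Theorem 1 concerns only the path up to $\sigma$, so it also holds for $\tilde P_\lambda$. Apply it with accuracy $\varepsilon':=\varepsilon^2/64$, and then draw $X'$ and $W'$ with fresh randomness. Add $(0,\varepsilon/2)$ to the exceptional set, so that $\tau\ge\varepsilon/4$.

The target equals $a_i$ with probability proportional to $e^{z_i}$, where $z_i=\langle Y_\sigma,a_i\rangle-\sigma\|a_i\|^2/2$. Since $\tau$ depends only on $X$, the bound (9) applies at time $\tau$. In case (ii), outside an additional event of probability $o(1)$,
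$$
\Big|z_i-\frac\tau2\big(\|X\|^2-\|X-a_i\|^2\big)\Big|\le2\varepsilon'd\qquad\text{for all }i .
$$
The indices with $\|X-a_i\|^2>(D(X)+\varepsilon)d$ therefore have total posterior probability at most
$$
n\exp(-\varepsilon^2d/8+4\varepsilon'd)=ne^{-\varepsilon^2d/16}=o(1).\qquad∎
$$

### B.6 Proof of Theorem 3

Put $\kappa:=1-2\rho$. Here $m_q=a$ and $g=a-Y_t/(1+t)$.

**Typical pretrained paths.** The variable
$$
\Xi:=|\langle X,a\rangle-\rho d|+\sup_t|\langle X,W_t\rangle|+\sup_t\big|\|W_t\|^2-td\big|
$$
has mean $o(d)$. Doob's inequality gives $\sup_t\mathbb E[\Xi\mid\mathcal F_t]=o(d)$ in probability. Recall that $m_p=\mathbb E[X\mid\mathcal F_t]$ and $\|X\|^2=d$. Hence, in $P$-probability and uniformly on $[0,H]$,
$$
\langle m_p,a\rangle=\rho d+o(d),\qquad\langle m_p,Y_t\rangle=td+o(d),\qquad\|Y_t\|^2=t(1+t)d+o(d).\tag{10}
$$
Fix $T>0$. Let $P'$ have drift $m_\lambda$ until $T/d$ and $m_p$ afterwards. Lemma 3(i) gives $P'(E)\le e^{2T}\sqrt{P(E)}$ for all $E$. Thus (10) also holds under $P'$.

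**The initial interval.** On $[0,T/d]$, the quantity $\sup_t\|Y_t\|$ is bounded in probability, and hence so is $\sup_t\|g-a\|$. By (2) and (10), uniformly for $s\le T$ and in probability,
$$
u_{s/d}=-\log\lambda+\int_0^s f(u_{v/d})\,dv+\langle a,B_{s/d}\rangle+o(1),\qquad f(u):=\tfrac12-(1-\rho)(1-\operatorname{sig}(u)).
$$
The process $w_s:=\langle a,B_{s/d}\rangle$ is a standard Brownian motion, and $f$ is Lipschitz. By Gronwall's inequality, $u_{T/d}$ converges in law to $U_T$, where
$$
dU_s=f(U_s)\,ds+dw_s,\qquad U_0=-\log\lambda .
$$

Let $V:=\operatorname{sig}^\kappa/\kappa$, or $V:=\log\operatorname{sig}$ if $\kappa=0$. Then $V'=\operatorname{sig}^\kappa(1-\operatorname{sig})>0$, and
$$
V''/V'=\kappa(1-\operatorname{sig})-\operatorname{sig}=-2f.
$$
So $V$ is a scale function of $U$, and $V(+\infty)$ is finite.

For such a diffusion, [15, Proposition 5.5.22] states that $U_s$ tends to $+\infty$ or to $-\infty$ almost surely. The first alternative has probability
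$$
\frac{V(U_0)-V(-\infty)}{V(+\infty)-V(-\infty)},
$$
read as $1$ when $V(-\infty)=-\infty$. Since $\operatorname{sig}(U_0)=1/(1+\lambda)$, this probability is $(1+\lambda)^{-\kappa_+}=\theta$.

**The remaining interval.** Let $P^{(T)}$ have drift $m_\lambda$ until $T/d$. Afterwards, let it have drift $a$ if $u_{T/d}>0$, and drift $m_p$ otherwise. By (10), the final overlap under $P^{(T)}$ is $1+o(1)$ in the first case and $\rho+o(1)$ in the second, in probability. It therefore suffices to prove
$$
\lim_{T\to\infty}\limsup_{d\to\infty}\mathrm{TV}(P_\lambda,P^{(T)})=0.\tag{11}
$$

The following bounds hold on $[T/d,H]$, outside an event of $P^{(T)}$-probability $o(1)$.

In the first case,
$$
\langle g,a\rangle\ge\frac{d-\langle B_t,a\rangle}{1+t}\ge\frac{d}{2(1+H)}.
$$
So the drift $\frac12\|g\|^2$ of $u$ is at least $d/(8(1+H)^2)$.

In the second case, (2) and (10) show that the drift of $u$ equals
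$$
\tfrac12\|m_p-m_\gamma\|^2-\tfrac12\|m_p-a\|^2=-\frac d2\Big(\kappa+\frac t{1+t}\Big)+o(d).
$$
If $\kappa>0$, this is at most $-\kappa d/4$.

Fix $A>0$. Let $\Omega_A$ be the event $\{|u_{T/d}|>2A\}$ if $\kappa>0$, and the event $\{u_{T/d}>2A\}$ if $\kappa\le0$. On $\Omega_A$, the drift of $u$ has the sign of $u_{T/d}$ and magnitude at least $2cd$. Also $\|g\|^2\le Cd$ by (3). Here $c,C>0$ depend only on $\rho$ and $H$.

Let $M$ be the martingale part of $u$ after $T/d$, multiplied by the sign of $u_{T/d}$. The exponential martingale inequality gives $M_t\ge-A-(c/C)\langle M\rangle_t$ for all $t$, except with probability $e^{-2cA/C}$. On $\Omega_A$ and outside the exceptional events, $u$ therefore keeps its sign, and
$$
|u_t|\ge A+cd\,(t-T/d).
$$
The drift of $P^{(T)}$ then differs from $m_\lambda$ by at most $2\sqrt d\,e^{-|u_t|}$. The square of this difference integrates to at most $2e^{-2A}/c$. By Lemma 3(ii),
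$$
\mathrm{TV}(P_\lambda,P^{(T)})\le P^{(T)}(\Omega_A^c)+e^{-2cA/C}+e^{-A}/\sqrt{2c}+o(1).
$$
By the limiting behavior of $U$, the first term vanishes as $d\to\infty$ and then $T\to\infty$. Letting $A\to\infty$ proves (11). ∎

### B.7 Proof of Theorem 4

Set $t:=32\log(d(1+\lambda))/(\varepsilon^2d)$. For small $c$ and large $d$, we have
$$
t<H\qquad\text{and}\qquad\big(\sqrt{1+\varepsilon/4}+\sqrt t\big)^2-1+t/2\le\varepsilon/2.\tag{12}
$$
Bounded values of $d$ are covered by enlarging $C$.

Under $P_\lambda$, Gaussian and chi-square tail bounds show that
$$
\langle B_t,\bar a\rangle\ge-\varepsilon td/4\qquad\text{and}\qquad\|B_t\|^2\le(1+\varepsilon/4)td,
$$
except with probability $O(1/d)$. We work on this event.

The drift $m_\lambda$ lies in the convex hull of the two supports, so $\langle m_\lambda,\bar a\rangle\ge(\frac12+\varepsilon)d$. By Jensen's inequality,
$$
\log Z_q(t,Y_t)\ge\langle Y_t,\bar a\rangle-td/2\ge3\varepsilon td/4 .
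$$
Next, $\|Y_t\|\le\|B_t\|+t\sqrt d$ and $\log(1+t)\ge t-t^2/2$. With (12), these give $\log Z_\gamma(t,Y_t)\le\varepsilon td/4$. Thus
$$
L_t\ge\varepsilon td/2\ge\log(\lambda d^2),
$$
and so $P_\lambda(\sigma>t)=O(1/d)$.

On $\{\sigma\le t\}$, the squared difference between the drifts of $\tilde P_\lambda$ and $Q$ integrates to at most $4td$. Put $\Gamma:=e^{2td}=(d(1+\lambda))^{64/\varepsilon^2}$. Lemmas 2 and 3(i) give
$$
P_\lambda(E)\le\Gamma\sqrt{Q(E)}+O(d^{-1/2})\qquad\text{for every }E.\tag{13}
$$

Finally, let $J:=\int_0^H\|m-m_\lambda\|^2ds$. By (6), $\mathbb E_QJ\le\varepsilon_{\rm approx}^2/\omega_0$, so $Q(J>1/d)\le d\,\varepsilon_{\rm approx}^2/\omega_0$. Lemma 3(ii) gives
$$
P^m(E)\le P_\lambda(E)+P_\lambda(J>1/d)+\frac1{2\sqrt d}.
$$
Applying (13) to both probabilities on the right completes the proof. ∎
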